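# A Short Proof of the Arc-Consistency Ordering for Models of Permutation Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation can be expressed by not-equals constraints, by one all-different constraint, or by channelling constraints between primal and dual variables. Hnich, Smith and Walsh showed that, under (generalized) arc-consistency, channelling lies strictly between the other two. They also showed that not-equals constraints add nothing to channelling, and that channelling and a dual all-different constraint add nothing to the primal all-different constraint. We derive all of these relations from one equivalence: the channelling constraints are arc-consistent exactly when the primal and dual domains agree and both not-equals models are arc-consistent. A single example, taken at sizes three and four, gives both strict separations.

## 1. Introduction

Many scheduling and assignment problems ask for a bijection between two sets of equal size. A constraint program may have variables for the bijection (the *primal* viewpoint), for its inverse (the *dual* viewpoint), or for both. The resulting models describe the same permutations, but need not prune the same values. The central theorem of Hnich, Smith and Walsh (2004, Theorem 1) orders seven such models with respect to arc-consistency. The aim here is to prove that theorem, in full, more simply. We show that arc-consistency of the channelling constraints splits into a primal half and a dual half. Generalized arc-consistency of the all-different constraint implies the primal half and survives an exchange of viewpoints, so it implies the dual half too.

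Section 2 fixes notation, and Section 3 gives the one example that we need. Section 4 recalls how models are compared. The proof, which uses only the definitions, is in Section 5. We discuss earlier arguments in Section 6 and conclude in Section 7.

## 2. Formal Background

A *support* for a value of a variable in a constraint is an assignment to the variables of that constraint, drawn from their domains, which uses the value and satisfies the constraint. A model is *generalized arc-consistent* (GAC) iff all its domains are non-empty and every value of every variable has a support in each constraint on that variable. When the constraints are binary, we say *arc-consistent* (AC).

Let $[n]=\{1,\ldots,n\}$, where $n\geq 1$. A *permutation problem* has primal variables $x_1,\ldots,x_n$, with domains $X_i\subseteq[n]$, which must take distinct values. Its dual variables $d_1,\ldots,d_n$ have domains $D_j\subseteq[n]$. The *channelling constraints* are the $n^2$ binary constraints

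$$x_i=j \iff d_j=i.$$

The primal and dual domains are *equivalent* iff

$$j\in X_i \iff i\in D_j \qquad\text{for all } i,j. \tag{E}$$

## 3. An Example

For $n\geq 3$, consider the equivalent domains

$$X_1=X_2=\{1,2\},\qquad X_3=\cdots=X_n=[n],$$

$$D_1=D_2=[n],\qquad D_3=\cdots=D_n=\{3,\ldots,n\}.$$

The cases $n=3$ and $n=4$ are shown below, with primal domains as rows and dual domains as columns.

$$\begin{pmatrix}1&1&0\\1&1&0\\1&1&1\end{pmatrix}\qquad\qquad\begin{pmatrix}1&1&0&0\\1&1&0&0\\1&1&1&1\\1&1&1&1\end{pmatrix}$$

For $n=3$, the only singleton domain is $D_3=\{3\}$. For $n\geq4$, there is none.

## 4. Constraint Tightness

We use the ordering and notation of Hnich et al. (2004). Subscripts list the constraints of a model: $\neq$ for not-equals constraints on all pairs of variables, $\forall$ for an all-different constraint, and $c$ for the channelling constraints. A symbol to the right of $c$ applies to the dual variables, and otherwise to the primal variables. In addition, $AC^{*}_{\neq}$ means that the not-equals model on the dual variables alone is AC.

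We write $\Phi_A\hookrightarrow\Theta_B$ iff, whenever a choice of domains makes model $A$ $\Phi$-consistent, model $B$ is $\Theta$-consistent on the corresponding domains. Variables common to the two models keep their domains. If only $B$ has dual variables, their domains are given by (E). If $A$ has both sets of variables, its $2n$ domains are arbitrary, and (E) is not assumed.

We write $\leftrightarrow$ when $\hookrightarrow$ holds in both directions, and $\rightarrow$ ("tighter than") when it holds from left to right only. Dropping constraints from a GAC model clearly leaves it GAC.

## 5. Theoretical Comparison

### 5.1 Arc-Consistency

We first express arc-consistency of the channelling constraints in terms of the two not-equals models.

**Lemma 1** *For any primal and dual domains, $AC_c$ holds iff (E), $AC_{\neq}$ and $AC^{*}_{\neq}$ all hold.*

**Proof:** Both sides require all $2n$ domains to be non-empty, so assume that they are.

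A channelling constraint equates the truth values of two statements about different variables. It is therefore AC iff the two statements can take the same truth values. The statement $x_i=j$ can be true iff $j\in X_i$, and can be false iff $X_i\neq\{j\}$. The same applies to $d_j=i$. Hence $AC_c$ amounts to (E) together with

$$X_i=\{j\}\iff D_j=\{i\}\qquad\text{for all } i,j. \tag{S}$$

A value $j$ of $x_k$ lacks a support in $x_i\neq x_k$ iff $X_i=\{j\}$. So $AC_{\neq}$ says that, whenever $X_i=\{j\}$, the only primal domain containing $j$ is $X_i$. Given (E), this is the left-to-right half of (S). By symmetry, $AC^{*}_{\neq}$ is the right-to-left half. $\square$

**Theorem 1 (Hnich, Smith and Walsh)** *For permutation problems:*

$$GAC_{\forall c\forall}\leftrightarrow GAC_{\forall c}\leftrightarrow GAC_{\forall}\rightarrow AC_{\neq c\neq}\leftrightarrow AC_{\neq c}\leftrightarrow AC_c\rightarrow AC_{\neq}$$

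**Proof:** By Lemma 1, $AC_c$ includes both $AC_{\neq}$ and $AC^{*}_{\neq}$. This gives $AC_{\neq c\neq}\leftrightarrow AC_{\neq c}\leftrightarrow AC_c\hookrightarrow AC_{\neq}$.

To show the remaining implications, it is enough to prove $GAC_\forall\hookrightarrow GAC_{\forall c\forall}$, since we may then drop constraints. Assume $GAC_\forall$, with dual domains given by (E). If $i\in D_j$, some permutation supports $x_i=j$. By (E), its inverse lies in the dual domains and supports $d_j=i$. At least one such inverse exists, so no dual domain is empty. Thus both all-different constraints are GAC. Restricting their supports to pairs of variables gives $AC_{\neq}$ and $AC^{*}_{\neq}$, and Lemma 1 gives $AC_c$. Hence $GAC_{\forall c\forall}$ holds.

To show strictness, take the example of Section 3. It has no primal singleton, so it is $AC_{\neq}$. For $n=3$, we have $D_3=\{3\}$ but $X_3\neq\{3\}$, so (S) fails and it is not $AC_c$. For $n\geq4$, it has no singleton at all, so it is $AC_c$. It is not $GAC_\forall$, since $x_3=1$ would force $x_1=x_2=2$. $\square$

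### 5.2 Multiple Permutation Problems

The comparison carries over to larger problems, and to the values pruned when consistency is enforced. *Enforcing* GAC means passing to the largest subdomains on which the model is GAC. If there are any such subdomains, their union is the largest. If there are none, all values are pruned.

**Corollary 1** *Consider a problem with any number of possibly overlapping permutations, each with its own dual variables, and any further constraints on the primal variables. Model every permutation in the same one of the seven ways, and enforce GAC on all constraints, starting from equivalent domains. Then each model in Theorem 1 prunes every primal value pruned by a model to its right, and models joined by $\leftrightarrow$ prune the same primal values.*

**Proof:** Suppose Theorem 1 gives an implication from model $A$ to model $B$, and enforcing GAC on $A$ does not prune everything. Take the surviving primal domains, with their equivalent dual domains. (If $A$ has dual variables, these are its surviving dual domains, by Lemma 1.) They lie within the starting domains. The further constraints are GAC on them, and so are the other constraints of $B$, by Theorem 1 applied to each permutation. These values therefore survive when GAC is enforced on $B$. $\square$

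## 6. Related Work

Geelen (1992) proposed using both viewpoints of a permutation problem, and Cheng et al. (1999) developed the combination of models by channelling. Smith (2000) observed that channelling makes the not-equals constraints in either viewpoint redundant for propagation. This is, in essence, the "only if" direction of Lemma 1. The formal comparison of the models goes back to Walsh (2001).

Hnich et al. (2004) prove Theorem 1 by four separate arguments, three of them by contradiction, together with examples on three and five variables. We keep their passage from a permutation to its inverse, and their three-variable example is our case $n=3$. Lemma 1 replaces the three arguments by contradiction. It can be read as an exact form of their remark, made after the proof, that channelling detects singleton values as well as singleton variables.

The lemma also supplies a missing case. Their argument from $GAC_\forall$ to $AC_c$ considers only an instantiated variable whose partner has lost the matching value, which (E) excludes. A channelling constraint also fails to be AC when the partner has the matching value and others besides, as happens in Section 3 for $n=3$. This is the case that needs the hypothesis $GAC_\forall$.

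Choi, Lee and Stuckey (2007) treat the redundancy of not-equals constraints within a general theory of propagation rules. Conditions (E) and (S) describe the fixed points of their rules for the permutation channel. That GAC on an all-different constraint implies AC on its binary decomposition is standard (see van Hoeve, 2001, Proposition 2). Its symmetry between the viewpoints is also visible in the matching characterization of Régin (1994).

The ingredients are thus familiar. The contribution here is to state Lemma 1 as an equivalence and use it in both directions, so that the channelling constraints are examined only once. We are not aware of an earlier derivation of the theorem in this form.

Hnich et al. also study other levels of consistency, collected in their Theorem 9, as well as search algorithms and injections. We do not reprove those results. One arrow in their Theorems 4 and 9, from $AC_{\neq}$ to bounds consistency on the channelling constraints, fails as printed. The three-variable example is $AC_{\neq}$, yet the lower bound of $x_3$ has no support in $x_3=3\iff d_3=3$.

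## 7. Conclusions

We have given a short, self-contained proof of the arc-consistency ordering of seven models of a permutation. On equivalent domains, channelling is arc-consistent exactly when the not-equals constraints are arc-consistent in both viewpoints. This is why not-equals constraints add nothing to it, and why it is tighter than the primal ones alone. It also explains why channelling adds nothing to an all-different constraint, whose supports already serve both viewpoints.

## References

Cheng, B. M. W., Choi, K. M. F., Lee, J. H. M., & Wu, J. C. K. (1999). Increasing constraint propagation by redundant modeling: An experience report. *Constraints*, 4, 167–192.

Choi, C. W., Lee, J. H. M., & Stuckey, P. J. (2007). Removing propagation redundant constraints in redundant modeling. *ACM Transactions on Computational Logic*, 8(4), Article 23. arXiv:cs/0412026.

Geelen, P. A. (1992). Dual viewpoint heuristics for binary constraint satisfaction problems. In *Proceedings of ECAI-92*, pp. 31–35.

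Hnich, B., Smith, B. M., & Walsh, T. (2004). Dual modelling of permutation and injection problems. *Journal of Artificial Intelligence Research*, 21, 357–391. arXiv:1107.0038.

Régin, J.-C. (1994). A filtering algorithm for constraints of difference in CSPs. In *Proceedings of AAAI-94*, pp. 362–367.

Smith, B. M. (2000). Modelling a permutation problem. In *Proceedings of the ECAI 2000 Workshop on Modelling and Solving Problems with Constraints*.

van Hoeve, W. J. (2001). The alldifferent constraint: A survey. arXiv:cs/0105015.

Walsh, T. (2001). Permutation problems and channelling constraints. In *Proceedings of LPAR 2001*. Springer.
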